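# Lower Bounds for Lebesgue Constants in Reproducing Kernel Banach Spaces with Matérn Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the stability of minimal norm interpolation in the reproducing kernel Banach spaces $\mathcal B^p$ induced by Matérn functions. Let $p\ne2$, and take any quasi-uniform set of $N$ points in a bounded convex domain. We prove that, unless the points are close to a lattice, there are data values in $[-1,1]$ whose interpolant reaches the height $c\sqrt N$ inside the domain. For $p>2$ this order is exact. Lattices are a true exception, since their Lebesgue constants are bounded in the interior, but the removal of one lattice point restores the lower bound. As a consequence, interpolation can diverge for functions of any Hölder smoothness below $d/2$, and this threshold is sharp for $p>2$. The instability comes from the sums $x_i-x_j+x_k$ of data points, which appear in the explicit support vector machine solution for $p=4$ and turn out to matter for every $p\neq2$.

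## 1 Introduction

Fasshauer, Hickernell and Ye [7] showed that one Matérn function $G_{\theta,n}$ reproduces a whole family of reproducing kernel Banach spaces (RKBSs) $\mathcal B^p$, $1<p<\infty$, of which $\mathcal B^2$ is the usual native space. They also found the form of the minimal norm interpolants and support vector machine (SVM) solutions. For $p=4$ and data points $X=\{x_1,\dots,x_N\}$, it is
$$
s(x)=\sum_{i,j,k=1}^N c_i\overline{c_j}c_k\,G_{\theta,3n}(x-x_i+x_j-x_k). \tag{1.1}
$$
They reported better accuracy for $p=4$ than for $p=2$ in some experiments, and attributed it to the three data points in each basis function. General theories of such representations were developed in [10, 14]. Our purpose is to show that the same feature limits what these methods can guarantee.

Stability is measured by the *Lebesgue constant*, the largest value that the interpolant can take when the data are bounded by one. For $p=2$ and quasi-uniform points, De Marchi and Schaback [5] proved the bound $O(\sqrt N)$, while their computations suggested $O(1)$. Boundedness has been proved for Sobolev kernels on closed manifolds [9], and for Matérn kernels of integer order on scaled grids [2] and on intervals [6]. For $p\ne2$ the interpolant depends nonlinearly on the data, and we know of no earlier estimates of its Lebesgue constant in these spaces.

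Theorem 3.2 extends the upper bound $O(\sqrt N)$ to all $p>2$. Our main result, Theorem 5.2, gives the opposite inequality
$$
\Lambda_p\ \ge\ c\sqrt N\qquad\text{for every }p\ne2,
$$
in every dimension and for every admissible Matérn function. It holds inside the domain for all quasi-uniform sets that are not close to a lattice. For all quasi-uniform sets without exception, it holds within a bounded number of mesh widths of each boundary point. It also holds near any prescribed interior point after at most one data point is deleted. Theorem 6.1 shows that exact lattices are stable in the interior.

Corollary 5.3 turns this into a statement about a single target function. For $p>2$ and points not close to a lattice, the uniform error on the Hölder class $\mathcal C^\beta$ has the exact order $h^{\beta-d/2}$, in a range of $\beta$ that extends beyond $d/2$. Upper bounds with this loss of $d/2$ derivatives are familiar for $p=2$ (see [12] and the survey in [6]). Here the loss cannot be removed.

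The proof has two parts. Section 4 constructs unstable data whenever many of the centers $x_i-x_j+x_k$ gather at a place without a data point. Section 5 shows that only approximate lattices have no such place. The closest precedent for the first part is the consequence of Andô's theorem [1] that contractive idempotent Fourier multipliers on $L_p$, $p\neq2$, come from cosets. A perturbation proof is given in [4], and Lemma 2.2 is a Gaussian relative of that calculation. Those results concern exact groups and $L_p$ norms, whereas we need scattered points and uniformly bounded data. The second part is in the spirit of Fournier's theorem [8] on near equality in Young's inequality.

*Remark 1.1.* Our bounds concern the worst data, so they do not contradict the experiments in [7]. For $1<p<2$ our upper bound is $O(N^{1/p})$, and we do not determine the exact order in that range.

## 2 Banach Spaces and Gaussian Variables

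This section collects the facts about $L_r$ spaces that we need. For $1<r<\infty$ and $u\in\mathbb C$, let $J_r(u):=|u|^{r-2}u$, and write $J:=J_p$. The standard inequality
$$\operatorname{Re}\,(J_r(u)-J_r(v))\overline{(u-v)}\ge c(|u|+|v|)^{r-2}|u-v|^2$$
and Hölder's inequality give, on any measure space,
$$
\operatorname{Re}\int (J_r(u)-J_r(v))\overline{(u-v)}\ \ge\ c(r,A)\,\|u-v\|_{L_r}^{\max\{r,2\}}
\quad\text{if }\|u\|_{L_r},\|v\|_{L_r}\le A. \tag{2.1}
$$

**Lemma 2.1.** *The best approximation map $\Pi$ onto a closed subspace of an $L_r$ space is uniformly continuous on each ball about the origin. Its modulus of continuity has a bound depending only on $r$ and the radius.*

*Proof.* Put $u=f-\Pi f$ and $v=g-\Pi g$. Both $J_r(u)$ and $J_r(v)$ annihilate the subspace. We may therefore replace $\overline{u-v}$ by $\overline{f-g}$ in the integral in (2.1), which is then at most $C\|f-g\|_{L_r}$. ∎

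For a complex random variable $Y$, write $\|Y\|_{(k)}:=(\mathbb E|Y|^k)^{1/k}$. Its *center* $\operatorname{cen}(Y)$ is the constant $a\in\mathbb C$ that minimizes $\|Y-a\|_{(p)}$. It depends only on the law of $Y$, and
$$
\mathbb E\,J(Y-\operatorname{cen}(Y))=0,\qquad |\operatorname{cen}(Y)|\le2\|Y\|_{(p)}. \tag{2.2}
$$

A *standard Gaussian* is a complex variable with density $\pi^{-1}e^{-|u|^2}$. If $F$ is a Lipschitz function of any number of independent standard Gaussians, then Gaussian concentration [3, Theorem 5.6] gives
$$
\|F-\mathbb EF\|_{(k)}\le C_k\operatorname{Lip}(F),\qquad 1\le k<\infty. \tag{2.3}
$$
For a standard Gaussian $U$, define $H(u):=|u|^{p-2}/\mathbb E|U|^{p-2}-1$. Since $|U|^2$ is exponentially distributed,
$$
\mathbb EH(U)=0,\qquad \mathbb EH(U)^2<\infty,\qquad \mathbb E\big[H(U)|U|^2\big]=\frac{p-2}{2}. \tag{2.4}
$$
The assumption $p\neq 2$ will enter only through the last identity.

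**Lemma 2.2.** *Let $U$ be a standard Gaussian, and let $R$ have mean zero and finite moments of all orders. Suppose that $(e^{i\vartheta}U,R)$ has the law of $(U,R)$ for all real $\vartheta$. Then, for $\sigma\ge0$ and $t>0$,*
$$
\big|\operatorname{cen}(\sigma U+tR)-t\,\mathbb E[H(U)R]\big|\le Ct\min\{1,t/\sigma\},
$$
*where $C$ depends only on $p$ and on bounds for the moments of $R$.*

*Proof.* If $t/\sigma$ is bounded below, the claim follows from (2.2). By homogeneity we may thus assume that $\sigma=1$ and $t$ is small. Treating $|v|\le|u|/2$ and $|v|>|u|/2$ separately, we obtain
$$
J(u+v)=J(u)+\tfrac p2|u|^{p-2}v+\tfrac{p-2}2|u|^{p-4}u^2\bar v+O\big(|v|^2(|u|^{p-3}+|v|^{(p-3)_+})\big).
$$
Since $p-3>-2$, the variable $|U|^{p-3}$ has a finite moment of some order greater than one.

Put $b=\mathbb E[H(U)R]$, and substitute $u=U$ and $v=t(R-b-a)$ with $|a|\le1$. The first and third terms have mean zero by rotation invariance. Hence
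$$
\mathbb EJ\big(U+t(R-b-a)\big)=-\tfrac p2\,\mathbb E|U|^{p-2}\,ta+O(t^2).
$$
The gradient of the convex function $a\mapsto\mathbb E|U+t(R-b-a)|^p$ is $-pt$ times this expression. It points outward on a circle $|a|=Ct$, so the minimizer lies inside that circle. ∎

## 3 Optimal Recovery and Lebesgue Constants

We normalize the Fourier transform by $f(x)=\int\hat f(\xi)e^{ix\cdot\xi}\,d\xi$. Let $1<p<\infty$, $p^{-1}+q^{-1}=1$, $\theta>0$ and $m:=2n/q$. Up to a constant factor, the RKBS $\mathcal B^p=\mathcal B^p_{G_{\theta,n}}(\mathbb R^d)$ of [7, Sections 5 and 6] has the norm
$$
\|f\|_{\mathcal B^p}=\big\|(\theta^2+|\xi|^2)^{m/2}\hat f\,\big\|_{L_q(\mathbb R^d)}.
$$
We assume only that $mp>d$, which follows from the hypotheses in [7].

**Definition 3.1.** Let $\Omega\subset\mathbb R^d$ be nonempty, bounded, open and convex, and let $\rho\ge1$. The class $\mathcal X(h,\rho)$ consists of the sets $X=\{x_1,\dots,x_N\}\subset\overline\Omega$ whose points are at least $h$ apart, and such that every point of $\overline\Omega$ is within $\rho h$ of $X$. For $y\in\mathbb C^N$, let $s_y$ be the function of least $\mathcal B^p$ norm with $s_y(x_j)=y_j$ for all $j$, and put $If=I_Xf:=s_{f|_X}$. The *Lebesgue constant* on a set $K$ is
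$$
\Lambda_p(X,K):=\sup\{|s_y(x)|:\ x\in K,\ y\in[-1,1]^N\}.
$$

We always take $h$ small, so that $N\asymp h^{-d}$. Constants may depend on $d,p,m,\theta,\Omega,\rho$ and on parameters already fixed, but never on $h$ or $X$.

### 3.1 Rescaling the Data Points

Theorems are stated in the original coordinates. In the lemmas and proofs we dilate by $L:=1/h$, so that $X$ becomes a $1$-separated subset of $L\overline\Omega$. Put
$$
\nu(\xi):=(\theta^2h^2+|\xi|^2)^{-mp/2}\ \le\ \nu_0(\xi):=|\xi|^{-mp},
$$
$$
\|f\|:=\|\hat f/\nu\|_{L_q(\nu)},\qquad \|P\|_*:=\|P\|_{L_p(\nu)},\qquad \langle f,P\rangle:=\int\hat f\,\overline P\,d\xi .
$$
Then $|\langle f,P\rangle|\le\|f\|\,\|P\|_*$. Since $\|f(h\,\cdot)\|=h^{m-d/p}\|f\|_{\mathcal B^p}$, rescaling preserves minimal norm interpolants.

Let $e_x(\xi):=e^{-ix\cdot\xi}$, so that $\langle f,e_x\rangle=f(x)$. Write $e_j:=e_{x_j}$ and $V:=\operatorname{span}\{e_1,\dots,e_N\}$. The representer theorem [7, Lemma 4.1 and the proof of Theorem 5.4] says that
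$$
\widehat{If}=\nu J(P_f)\quad\text{for some }P_f\in V. \tag{3.1}
$$

If $\omega\ge0$ is bounded and rapidly decreasing, then
$$
\int\Big|\sum_j c_je_j\Big|^2\omega\le C_\omega\sum_j|c_j|^2,
\qquad
\sum_j\Big|\int F\,\overline{e_j}\,\omega\Big|^2\le C_\omega\int|F|^2\omega. \tag{3.2}
$$
The first inequality is the Plancherel–Pólya inequality for separated points, summed over unit cubes. The second is its dual.

Fix a smooth function $0\le\chi\le1$ supported in $B(0,1/2)$ with $\chi(0)=1$. The function $Sy:=\sum_j y_j\chi(\cdot-x_j)$ interpolates $y$. With $\omega_0:=(\theta^2+|\xi|^2)^{mq/2}|\hat\chi|^q$, we have
$$
\|s_y\|\le\|Sy\|\le\Big(\int\Big|\sum_j y_je_j\Big|^q\omega_0\Big)^{1/q}\le C\|y\|_{\ell_{\min\{p,2\}}}. \tag{3.3}
$$
The last step follows from (3.2), by Hölder's inequality if $q\le2$ and by the Riesz–Thorin theorem if $q>2$.

### 3.2 Upper Bounds

Fix an integer $\ell\ge m$. Then $\min\{1,|\xi|\}^\ell$ belongs to $L_p(\nu_0)$. We use a version of local polynomial reproduction [13, Chapter 3] in which the weights are spread out.

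**Lemma 3.1.** *There are $r_0$ and $C$ with the following property. If $r_0\le r\le L$ and $\operatorname{dist}(x,L\Omega)\le r/2$, then there are real weights $a_l(x)$, zero for $|x_l-x|>r$, such that*
$$
|a_l(x)|\le Cr^{-d},\qquad \Big|e_x(\xi)-\sum_la_l(x)e_l(\xi)\Big|\le C\min\{1,r|\xi|\}^\ell .
$$

*Proof.* By convexity, $B(x,r)\cap L\Omega$ contains a ball of radius $cr$. Let $g$ be a real polynomial of degree less than $\ell$. By scaling and the equivalence of norms on polynomials, $|g|\ge c\sup_{B(x,r)}|g|$ on a subball of radius $c'r$. For large $r_0$ this subball contains at least $cr^d$ data points. Thus
$$|g(x)|\le Cr^{-d}\sum_{|x_l-x|\le r}|g(x_l)|.$$
The Hahn–Banach theorem gives weights of the stated size with $g(x)=\sum_l a_l(x)g(x_l)$ for all such $g$. The second estimate follows from Taylor's formula. ∎

**Theorem 3.2.** *For each $A>0$, all small $h$ and all $X\in\mathcal X(h,\rho)$,*
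$$
\Lambda_p\big(X,\Omega+B(0,Ah)\big)\le C_AN^{\max\{1/2,1/p\}}.
$$

*Proof.* Lemma 3.1 with a fixed $r$ gives $\|e_x-\sum_l a_l(x)e_l\|_*\le C_A$. Hence
$$
|u(x)|\le C_A\big(\|u\|+\max_j|u(x_j)|\big)\qquad\text{if }\operatorname{dist}(x,L\Omega)\le A. \tag{3.4}
$$
Apply this to $u=s_y$ and use (3.3). ∎

## 4 Constructing Unstable Data by Vacancies

**Definition 4.1.** Let $0<\varepsilon\le1/4$ and $\delta>0$. A point $z\in\mathbb R^d$ is an *$(\varepsilon,\delta)$-vacancy* of $X\in\mathcal X(h,\rho)$ if
$$
\operatorname{dist}(z,X)\ge2\varepsilon h
\quad\text{and}\quad
\#\{(i,j,k):|x_i-x_j+x_k-z|\le\varepsilon h\}\ge\delta N^2 .
$$

**Theorem 4.1.** *Let $p\ne2$, and fix $\varepsilon$ and $\delta$. There are $A,c,h_0>0$ with the following property. If $h\le h_0$ and $z$ is an $(\varepsilon,\delta)$-vacancy of $X\in\mathcal X(h,\rho)$, then*
$$
\Lambda_p(X,B(z,Ah))\ge c\sqrt N.
$$
*More precisely, there is $y\in[-1,1]^N$ such that*
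$$
\sup_{B(z,Ah)}|s_{y+u|_X}-u|\ge c\sqrt N
\qquad\text{whenever }h^{m-d/p}\|u\|_{\mathcal B^p}\le c\sqrt N. \tag{4.1}
$$

We shall construct a function $f$ that, up to a small error in norm, has values $O(N^{-1/2})$ on $X$. Its dual element will differ from an element of $V$ by a functional $\kappa$ that is concentrated near $z$ and stays away from $V$. Inequality (2.1) then forces $If$ to be of order one near $z$.

We rescale and translate so that $z=0$. All estimates in this section are uniform in $X$ and $z$.

### 4.1 A Random Dual Element

Fix an even smooth function $0\le\phi\le1$ that equals one for $|x|\le\varepsilon$ and is supported in the open ball $B(0,2\varepsilon)$. It vanishes on $X$, and $\hat\phi$ is real and even.

For a standard Gaussian $U$, put $H_1(u):=\mathbb EH((u+U)/\sqrt2)$. This function is radial, $H_1(U)$ is centered and square integrable, and (2.4) gives $\mathbb E[H_1(U)|U|^2]=(p-2)/4$. Let $\psi$ be a real, radial, bounded Lipschitz function with
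$$\mathbb E\psi(U)=0,\qquad\|\psi(U)-H_1(U)\|_{(2)}\le\eta.$$
The number $\eta\le1$ will be fixed in Lemma 4.2.

Let $\zeta=(\zeta_1,\dots,\zeta_N)$ consist of independent standard Gaussians. For smooth $\varphi$ supported in $B(0,1/2)$, define
$$
Z:=N^{-1/2}\sum_j\zeta_je_j,\qquad
w_k[\varphi]:=\int\hat\varphi(\xi)\,\psi(Z(\xi))\,e^{ix_k\cdot\xi}\,d\xi,\qquad w_k:=w_k[\phi].
$$
The process $Z$ is stationary, and each $Z(\xi)$ is a standard Gaussian. By Bochner's theorem, the covariance of $\psi(Z)$ is the Fourier transform of a positive measure $\mu$ of mass $\mathbb E\psi(U)^2$. Therefore
$$
\mathbb E\,w_j[\varphi]\overline{w_k[\varphi]}=\int\varphi(x_j-x)\overline{\varphi(x_k-x)}\,d\mu(x).
$$
The translates of $\varphi$ in this formula have disjoint supports. Consequently,
$$
\text{the }w_k[\varphi]\text{ are centered and uncorrelated, and }\sum_k\mathbb E|w_k[\varphi]|^2\le C\|\varphi\|_\infty^2. \tag{4.2}
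$$
By the two inequalities in (3.2), the map $\zeta\mapsto(w_k)\in\ell_2$ has Lipschitz constant at most $C_\psi N^{-1/2}$.

With the weights of Lemma 3.1 for a radius $r$, put $\alpha_j:=e_j-\sum_la_l(x_j)e_l\in V$. That lemma and (3.2) give
$$
|\alpha_j(\xi)|\le C\min\{1,r|\xi|\}^\ell,\qquad \int|\alpha_j-e_j|^2|\hat\phi|\le Cr^{-d}. \tag{4.3}
$$
Write $F^\sharp(\xi):=\overline{F(-\xi)}$, and note that $\alpha_j^\sharp=\alpha_j$. A prime on a random object denotes the same object built from an independent copy $\zeta'$. For $0<t\le1$, define
$$
Q:=\sum_j(N^{-1/2}\zeta_j+tw_j)\alpha_j,\qquad Y:=Q+Q'^\sharp,
$$
$$
\kappa(\xi):=\operatorname{cen}(Y(\xi)),\qquad P:=Q+Q^\sharp-\kappa .
$$
The function $\kappa$ is deterministic. We have $\kappa^\sharp=\kappa$, $P^\sharp=P$ and $P+\kappa\in V$.

**Lemma 4.2.** *The function $\psi$ and the numbers $r,t$ can be chosen independently of $h$ and $X$ so that $\inf_{v\in V}\|\kappa-v\|_*\ge c>0$ for all small $h$.*

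*Proof.* Put $b_\psi:=\mathbb E[\psi(U)|U|^2]$. For $i\ne j$, Gaussian regression gives
$$
\mathbb E[\zeta_i\overline{\zeta_j}\mid Z(\xi)]=N^{-1}e^{i(x_i-x_j)\cdot\xi}\,(|Z(\xi)|^2-1).
$$
Hence
$$
\mathbb E[w_k\zeta_i\overline{\zeta_j}]=b_\psi N^{-1}\phi(x_i-x_j+x_k).
$$
The products $\zeta_i\overline{\zeta_j}$, $i\ne j$, are orthonormal, and no triple counted in Definition 4.1 has $i=j$. Bessel's inequality gives $\sum_k\mathbb E|w_k|^2\ge b_\psi^2\delta$.

Let $W:=\sum_k w_ke_k$. By the definition of $w_k$,
$$\int\hat\phi\,\mathbb E[\psi(Z)W]=\sum_k\mathbb E|w_k|^2.$$
By (4.2), replacing the displayed $\psi$ with $H_1$ changes the left side by at most $C\eta$. Also $b_\psi\to(p-2)/4$ as $\eta\to0$. We fix $\eta$ and $\psi$ so that
$$
\operatorname{Re}\int\hat\phi\,\mathbb E[H_1(Z)W]\ge b:=\delta(p-2)^2/32 .
$$
Put $U_0:=(Z+Z'^\sharp)/\sqrt2$ and $R_0:=W+W'^\sharp$. Conditioning on $\zeta$ for the first term of $R_0$, and on $\zeta'$ for the second, we obtain
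$$
\int\hat\phi\,\mathbb E[H(U_0)R_0]=2\operatorname{Re}\int\hat\phi\,\mathbb E[H_1(Z)W]\ge2b. \tag{4.4}
$$

At each $\xi$ we can write $Y=\sigma U+tR$, where $\sigma\ge0$, $U$ is a standard Gaussian, and
$$
\sigma U=N^{-1/2}\sum_j(\zeta_j+\overline{\zeta_j'})\alpha_j,\qquad R=\sum_j(w_j+\overline{w_j'})\alpha_j .
$$
If $\sigma=0$ we take $U=U_0$. The substitution $(\zeta,\zeta')\mapsto(e^{i\vartheta}\zeta,e^{-i\vartheta}\zeta')$ rotates $U$ and fixes $R$. By (2.3), the moments of $R$ are bounded independently of $r$ and $\xi$.

Put $\Delta^2:=N^{-1}\sum_j|\alpha_j-e_j|^2$. Then $|\sigma/\sqrt2-1|\le\Delta$ and $\|U-U_0\|_{(2)}\le2\Delta$. Lemma 2.2, applied separately for $\Delta\le1/2$ and $\Delta>1/2$, gives
$$
\big|\kappa/t-\mathbb E[H(U)R]\big|\le C(t+\Delta^2),
$$
with $C$ independent of $r$. By (4.2) and (4.3),
$$
\int\big(\Delta^2+\|R-R_0\|_{(2)}^2\big)|\hat\phi|\le Cr^{-d}.
$$
Approximating $H$ by Lipschitz functions shows that $\|H(U)-H(U_0)\|_{(2)}\le\tau+C_\tau\Delta$ for every $\tau>0$.

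It follows that $t^{-1}\int\hat\phi\,\kappa$ is within $b$ of the left side of (4.4) once $r$ is large and $t$ is small. Thus $|\langle\phi,\kappa\rangle|\ge tb$. Since $\phi$ annihilates $V$ and $\|\phi\|\le C$, the lemma follows. ∎

From now on $\psi$, $r$ and $t$ are fixed. By (2.2), (2.3) and (4.3),
$$
\|Q(\xi)\|_{(k)}+|\kappa(\xi)|\le C_k\min\{1,|\xi|\}^\ell. \tag{4.5}
$$
The matrix $(a_l(x_j))$ has bounded absolute row and column sums, so it is bounded on $\ell_2$. Hence (3.2) shows that, for every bounded set $D$,
$$
\zeta\mapsto Q|_D\in L_2(D)\ \text{ has Lipschitz constant at most }C_DN^{-1/2}. \tag{4.6}
$$

**Lemma 4.3.** *(a) For each $\tau>0$ there is $A$, independent of $h$ and $X$, such that*
$$\Big\|\kappa-\int g(x)e_x\,dx\Big\|_*\le\tau$$
*for some $g$ supported in $B(0,A)$ with $\|g\|_{L_1}\le A$.*

*(b) If $D$ is bounded and $G:\mathbb C\to\mathbb C$ is bounded and continuous, then*
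$$\int_D|\mathbb EG(P)-\mathbb EG(Y-\kappa)|\,d\xi\to0\qquad\text{as }h\to0.$$

*Proof.* We first show that $Q$ is almost stationary. For $v\in\mathbb R^d$, let $Q^v$ be obtained from $Q$ by replacing each $\zeta_j$ with $e_j(v)\zeta_j$. The process $Q^v$ has the law of $Q$. The substitution changes $Z$ into $Z(\cdot+v)$, and so
$$
Q^v=\sum_j\big(N^{-1/2}\zeta_j+tw_j[e^{iv\cdot x}\phi]\big)e_j(v)\alpha_j .
$$
We have $|e_j(v)\alpha_j(\xi)-\alpha_j(\xi+v)|\le C|v|$ and $\|(e^{iv\cdot x}-1)\phi\|_\infty\le|v|$. Therefore (4.2) gives
$$
\|Q^v(\xi)-Q(\xi+v)\|_{(2)}\le C|v|. \tag{4.7}
$$

(a) By (4.5), (4.7) and Hölder's inequality, $Y(\xi+v)$ is close in $\|\cdot\|_{(p)}$ to a variable with the law of $Y(\xi)$, uniformly as $v\to0$. Lemma 2.1 shows that the functions $\kappa$ are equicontinuous. By (4.5) and the Arzelà–Ascoli theorem, they form a relatively compact subset of $L_p(\nu_0)$.

The functions $|\xi|^{2\ell}\hat g_0$ with $g_0\in C_c^\infty(\mathbb R^d)$ are dense in $L_p(\nu_0)$. Indeed, every smooth function with compact support away from zero is $|\xi|^{2\ell}$ times a Schwartz function, and $C_c^\infty$ is dense in the Schwartz space. Each $|\xi|^{2\ell}\hat g_0$ has the form $\int g(x)e_x\,dx$ with $g\in C_c^\infty$. A finite $\tau$-net of such functions proves (a).

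(b) Let $F_1,F_2$ be bounded Lipschitz functions, and put
$$
\mathsf C(\xi,\xi'):=\mathbb E[F_1(Q(\xi))F_2(Q(\xi'))]-\mathbb EF_1(Q(\xi))\,\mathbb EF_2(Q(\xi')).
$$
For bounded $D'$ and $a\in L_2(D')$, the variable $\int_{D'}aF_1(Q)$ has variance at most $C\|a\|_{L_2}^2/N$, by (2.3) and (4.6). Hence $\|\mathsf C(\cdot,\xi')\|_{L_2(D')}\le CN^{-1/2}$ for every $\xi'$.

By (4.7), $|\mathsf C(\xi+v,\xi'+v)-\mathsf C(\xi,\xi')|\le C|v|$. Averaging over $|v|\le s\le1$ and changing variables, we obtain
$$
\int_D|\mathsf C(\xi,-\xi)|\,d\xi\le Cs+Cs^{-d}N^{-1/2}.
$$
The left side therefore tends to zero. This proves the analogue of (b) for test functions $F_1(u)F_2(u')F_3(k)$ with continuous $F_3$. Here $(u,u',k)$ stands for $(Q(\xi),Q(-\xi),\kappa(\xi))$ in the first expectation and for $(Q(\xi),Q'(-\xi),\kappa(\xi))$ in the second.

By (4.5), multiplying $G(u+\overline{u'}-k)$ by wide cutoffs in $u$ and $u'$ changes both expectations arbitrarily little. The resulting function is a uniform limit of finite sums of such products, for $k$ in a fixed disc. ∎

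### 4.2 Bounding the Data Values

Define the random function $f$ by $\hat f:=\nu J(P)$. It is real because $P^\sharp=P$, and $\|f\|=\|P\|_*^{p-1}$.

**Lemma 4.4.** *There is $C_0$ such that, for each $\tau>0$, the following holds with some $M=M(\tau)$ and all small $h$. There are a realization of $\zeta$ and a real function $\tilde f$ with*
$$
\|P\|_*\le C_0,\qquad \|f-\tilde f\|+|\langle f,\kappa\rangle|\le\tau,\qquad \max_j|\tilde f(x_j)|\le2MN^{-1/2}.
$$

*Proof.* Let $D=\{T^{-1}\le|\xi|\le T\}$. Let $G$ be a bounded Lipschitz function with $|J(u)-G(u)|\le\tau'(1+|u|^p)$, and define
$$
\hat f_1:=\nu\,1_D\,\big(G(P)-\mathbb EG(P)\big).
$$
Since $\mathbb EJ(Y-\kappa)=0$ by (2.2),
$$
\frac{\hat f-\hat f_1}{\nu}=1_{D^c}J(P)+1_D\Big[(J-G)(P)+\mathbb E(G-J)(Y-\kappa)\Big]+1_D\Big[\mathbb EG(P)-\mathbb EG(Y-\kappa)\Big].
$$
We estimate the expected $L_q(\nu)$ norms of the three terms. By (4.5), the first is small for large $T$, and the second is then small for small $\tau'$. The third is bounded and tends to zero by Lemma 4.3(b). Thus $\mathbb E\|f-f_1\|$ can be made as small as we wish. We fix $T$ and $G$ accordingly.

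By (4.6), the map $\zeta\mapsto\hat f_1\in L_2(D)$ is centered and has Lipschitz constant $O(N^{-1/2})$. By (3.2), the same is true of $\zeta\mapsto(f_1(x_j))\in\ell_2$. Now (2.3) gives
$$
\mathbb E|\langle f_1,\kappa\rangle|\le CN^{-1/2},\qquad \mathbb E|f_1(x_j)|^4\le CN^{-2}.
$$

Let $v_j$ be the point nearest to $f_1(x_j)$ in the disc $\{|u|\le MN^{-1/2}\}$, and put
$$b_j:=f_1(x_j)-(v_j-\mathbb Ev_j).$$
This is the centered version of $f_1(x_j)-v_j$, and $|f_1(x_j)-v_j|\le M^{-1}\sqrt N|f_1(x_j)|^2$. Therefore $\sum_j\mathbb E|b_j|^2\le CM^{-2}$. For each $\xi$, the sum $\sum_j b_je_j(\xi)$ is centered, and its Lipschitz constant in $\zeta$ is bounded independently of $M$. By (3.2) and (2.3),
$$
\mathbb E\int\Big|\sum_j b_je_j\Big|^2\omega_0\le CM^{-2},\qquad
\mathbb E\int\Big|\sum_j b_je_j\Big|^{2q}\omega_0\le C.
$$
Hölder's inequality and (3.3) show that $\mathbb E\|Sb\|\to0$ as $M\to\infty$, uniformly in $h$.

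Take $\tilde f:=\operatorname{Re}(f_1-Sb)$. Its values on $X$ are $\operatorname{Re}(v_j-\mathbb Ev_j)$, so they satisfy the required bound. Taking real parts does not increase the norm, and $\|\kappa\|_*\le C$. We can thus arrange that
$$\mathbb E\big(\|f-\tilde f\|+|\langle f,\kappa\rangle|\big)\le\tau/3.$$
By (4.5), $\mathbb E\|P\|_*\le C_0/3$ with $C_0$ independent of $\tau$. Markov's inequality gives the realization. ∎

*Proof of Theorem 4.1.* Take $f$ and $\tilde f$ from Lemma 4.4, and $P_f$ from (3.1). Since $\|If\|\le\|f\|$, we have $\|P_f\|_*\le\|P\|_*\le C_0$. The function $f-If$ annihilates $V$, and $P-P_f\in V-\kappa$. Hence (2.1) and Lemma 4.2 give
$$
-\operatorname{Re}\langle f-If,\kappa\rangle
=\operatorname{Re}\int\big(J(P)-J(P_f)\big)\overline{(P-P_f)}\,\nu\ \ge\ c_1,
$$
where $c_1>0$ does not depend on $\tau$. Thus $|\langle If,\kappa\rangle|\ge c_1-\tau$.

Let $\|u_0\|\le\tau$ and $s:=I(\tilde f+u_0)-u_0$. The map $I$ subtracts the best approximation by functions vanishing on $X$. Lemma 2.1 therefore shows that $\|s-If\|\to0$ uniformly as $\tau\to0$. In particular $\|s\|\le C$. For a sufficiently small fixed $\tau$, Lemma 4.3(a) gives
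$$
A\sup_{B(0,A)}|s|\ \ge\ \Big|\int s\,\bar g\Big|\ \ge\ |\langle s,\kappa\rangle|-\tau\|s\|\ \ge\ c_1/2 .
$$
Put $y_j:=\sqrt N\tilde f(x_j)/(2M)$ and $u_0:=2MN^{-1/2}u$. Since $I$ is homogeneous, (4.1) follows. ∎

*Remark 4.1.* For $p>2$ the unstable data can be chosen to vanish on a ball about $z$ whose radius, in the original coordinates, is independent of $h$. Let $y'$ be the part of $y$ in a sufficiently small such ball. By (3.3), we may take $u=-Sy'$ in (4.1), and $|u|\le1$.

## 5 Vacancies and Lattices

We now show that vacancies are almost always present.

**Definition 5.1.** A set $X\in\mathcal X(h,\rho)$ is *$\eta$-close to a lattice* if there is a translate $\Gamma$ of a lattice of full rank with the following property. The set $X$ is obtained from $\Gamma\cap\overline\Omega$ by deleting at most $\eta N$ points, moving each remaining point by at most $\eta h$, and adding at most $\eta N$ points.

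**Proposition 5.1.** *For each $\eta>0$ there are $\varepsilon,\delta,h_0>0$ and a compact set $K\subset\Omega$ such that every $X\in\mathcal X(h,\rho)$ with $h\le h_0$ is $\eta$-close to a lattice or has an $(\varepsilon,\delta)$-vacancy in $K$.*

*Proof.* Suppose not. Then there are sets $X=X_k$ with $h\le1/k$ that are not $\eta$-close to a lattice and have no $(k^{-1},k^{-d-1})$-vacancy in $K_k:=\{x:\operatorname{dist}(x,\Omega^c)\ge1/k\}$. We rescale, let $k\to\infty$, and pass to subsequences as needed.

*Step 1: most differences are approximate periods.* Cover the set $\{z\in LK_k:\operatorname{dist}(z,X)\ge2/k\}$ by $Ck^dN$ balls of radius $1/k$ centered in it. None of the centers is a vacancy, so at most $CN^3/k$ triples of data points have $x-x'+x''$ in this set. By separation, only $o(N^3)$ triples have this sum in $L(\overline\Omega\setminus K_k)$.

For $\lambda=\lambda_k\to0$, call $t\in\mathbb R^d$ a *period* if, for each sign, at most $\lambda N$ points $x\in X$ satisfy both $x\pm t\in L\overline\Omega$ and $\operatorname{dist}(x\pm t,X)>\lambda$. If $\lambda\to0$ slowly enough, Markov's inequality shows that $x-x'$ is a period for all but $\lambda^2N^2$ pairs of data points. Call $x\in X$ *good* if $x-x'$ is a period for all but $\lambda N$ points $x'\in X$. All but $\lambda N$ data points are good.

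*Step 2: the local lattice.* Choose an even smooth function $g\ge0$ supported in $B(0,1/4)$ with $\int g^2=1$ and $\hat g>0$. A suitable convolution square multiplied by a Gaussian has these properties. Put $\varphi:=g*g$, $u_k:=N^{-1/2}\sum_{x\in X}g(\cdot-x)$, and
$$
F_k(t):=\int u_k\,u_k(\cdot-t)=\frac1N\sum_{x,x'\in X}\varphi(x-x'-t).
$$
The functions $F_k$ are uniformly bounded and uniformly Lipschitz, so we may assume that $F_k\to F$ locally uniformly. On $B(0,1/2)$ we have $F=\varphi$. Since $2(1-F_k(t))=\|u_k-u_k(\cdot-t)\|_{L_2}^2$, the function $\sqrt{1-F_k}$ is even and subadditive. Hence $\Gamma_0:=\{F=1\}$ is a group, and $F$ is $\Gamma_0$-periodic.

The function $\varphi$ attains its maximum $1$ only at zero. Thus, for each fixed $\gamma\in\Gamma_0$,
$$
\operatorname{dist}(x+\gamma,X)=o(1)\quad\text{for all but }o(N)\text{ points }x\in X. \tag{5.1}
$$
In particular, $\Gamma_0$ is $1$-separated.

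Translation by $t$ moves at most $C(|t|+1)N/L$ data points out of $L\overline\Omega$. Therefore, uniformly over periods $t$,
$$
1-F_k(t)\le C|t|/L+o(1). \tag{5.2}
$$
Let $x,x'$ be good points at bounded distance. A ball about $x$ of a suitable radius $o(L)$ contains more than $2\lambda N$ data points. For one of them, say $x''$, both $x-x''$ and $x'-x''$ are periods. By (5.2) and subadditivity, $F_k(x-x')\to1$, so that $\operatorname{dist}(x-x',\Gamma_0)\to0$.

This has two consequences. First, $L\Omega$ contains arbitrarily large balls in which all data points are good, so $\Gamma_0$ is relatively dense and has full rank. Second, $F$ vanishes outside $\Gamma_0+B(0,1/2)$. Thus
$$F=\sum_{\gamma\in\Gamma_0}\varphi(\cdot-\gamma).$$

*Step 3: large exponential sums.* Let $\pi_k$ be the probability measure with density proportional to $|\hat u_k|^2$. Its characteristic function is $F_k$. By Lévy's continuity theorem and Poisson summation, $\pi_k$ converges weakly to a measure with a positive atom at every point of
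$$\Gamma_0^*:=\{\xi:\xi\cdot\Gamma_0\subset2\pi\mathbb Z\}.$$

Fix $\xi\in\Gamma_0^*$, and let $a$ be the mass of its atom. Take a fixed small ball $B\subset\Omega$, and let $E_k(\xi')$ be the average of $e^{i\xi'\cdot x}$ over $x\in X\cap LB$. The integral $\int(1-|E_k|^2)\,d\pi_k$ is the average of $1-F_k(x-x')$ over pairs in $X\cap LB$. By Step 1 and (5.2), it is eventually at most $a/4$ if $B$ is small enough. Then $\pi_k\{|E_k|^2<1/2\}\le a/2$. Hence there are $\xi_k\to\xi$ with $|E_k(\xi_k)|^2\ge1/2$.

*Step 4: coherence over the whole domain.* By separation, we may assume that the measures $N^{-1}\sum_{x\in X}e^{i\xi_k\cdot x}\delta_{x/L}$ converge weakly to a measure with a bounded density $\Psi$ on $\Omega$. Step 3 gives $\int_B\Psi\ne0$.

Suppose that, along a subsequence, $t_k$ are periods with $t_k/L\to\tau\in\Omega-\Omega$ and $e^{i\xi_k\cdot t_k}\to\omega$. On the overlap of the two domains, $X+t_k$ and $X$ match up to displacements $o(1)$ and $o(N)$ exceptions. Passing to the limit gives
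$$
\Psi(\cdot+\tau)=\omega\Psi\quad\text{a.e. on }\Omega\cap(\Omega-\tau).
$$
By Step 1, every $\tau\in\Omega-\Omega$ occurs in this way.

A fine mollification $\tilde\Psi$ of $\Psi$ satisfies the same identities on a slightly smaller convex domain. There $|\tilde\Psi|$ is a nonzero constant and $\nabla\tilde\Psi/\tilde\Psi$ is constant, so $\tilde\Psi$ is a multiple of $e^{iv\cdot x}$ for some $v\in\mathbb R^d$. It follows that $\omega=e^{iv\cdot\tau}$. This also shows that $v$ does not depend on the mollification, so the formula holds for all $\tau\in\Omega-\Omega$.

Put $\xi_k':=\xi_k-v/L$. Then $e^{i\xi_k'\cdot t}\to1$ uniformly over the periods $t$ for which $t/L$ lies in a fixed compact subset of $\Omega-\Omega$. Averaging over $t=x-x'$, we conclude that
$$
\Big|\frac1N\sum_{x\in X}e^{i\xi_k'\cdot x}\Big|\to1. \tag{5.3}
$$

*Step 5: the global lattice.* Apply Steps 3 and 4 to each vector of a basis of $\Gamma_0^*$. Let $\Gamma_k$ be the set of points at which each of the $d$ exponentials $e^{i\xi_k'\cdot x}$ has the argument of its sum in (5.3). It is a translate of $T_k\Gamma_0$, where the matrices $T_k$ tend to the identity. By (5.3), all but $o(N)$ data points lie within $o(1)$ of $\Gamma_k$.

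Now use (5.1) for the finitely many $\gamma\in\Gamma_0$ with $|\gamma|\le\rho+1$. For all but $o(N)$ data points $x$, every point of $\Gamma_k$ within $\rho$ of $x$ lies within $o(1)$ of $X$. Each point of $\Gamma_k\cap L\overline\Omega$ is within $\rho$ of some data point, so all but $o(N)$ of them lie within $o(1)$ of $X$.

Both sets are uniformly separated, and only $o(N)$ data points lie within distance one of the boundary. Thus $X_k$ is eventually $\eta$-close to a lattice, a contradiction. ∎

Combining this with Theorem 4.1, we obtain the main result.

**Theorem 5.2.** *Let $p\ne2$ and $\eta>0$. There are $A,c,h_0>0$ and a compact set $K\subset\Omega$ such that the following statements hold for all $h\le h_0$ and all $X\in\mathcal X(h,\rho)$.*

1. *If $X$ is not $\eta$-close to a lattice, then $\Lambda_p(X,K)\ge c\sqrt N$.*
2. *For every $x\in\partial\Omega$, we have $\Lambda_p(X,B(x,Ah))\ge c\sqrt N$.*
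3. *For every $x\in\Omega$, we have $\Lambda_p(X',B(x,Ah))\ge c\sqrt N$ for a set $X'$ obtained from $X$ by deleting at most one point.*

*If $p>2$, all these Lebesgue constants are also at most $C\sqrt N$.*

*Proof.* Statement 1 follows from Proposition 5.1 and Theorem 4.1, after a slight enlargement of $K$.

For the other statements, rescale and let $z_0$ be within $\rho+1$ of $L\Omega$. Fix a ball $B(a,2b)\subset\Omega$. There are at least $cN^2$ pairs with $x_i\in B(z_0,bL)$ and $x_j\in B(La,bL)$. For each pair, $z_0-x_i+x_j$ lies in $L\Omega$, so it is within $\rho$ of some $x_k$. By the pigeonhole principle, there is $z$ with $|z-z_0|\le\rho$ such that $|x_i-x_j+x_k-z|\le1/4$ for at least $2\delta N^2$ triples, where $\delta>0$ is fixed.

For statement 2, obtain $z_0$ by moving $Lx$ a distance $\rho+1$ along the outer normal of a supporting hyperplane. Then $z$ is a $(1/4,\delta)$-vacancy.

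For statement 3, take $z_0=Lx$, and delete the data point at distance less than $1/2$ from $z$ if there is one. This removes at most $3N$ triples, because two indices of a triple determine the third. The remaining set belongs to $\mathcal X(h,3\rho+1)$ and has the vacancy $z$.

In both cases Theorem 4.1 applies. The upper bound is Theorem 3.2. ∎

Since $I_X$ is nonlinear, the uniform boundedness principle does not provide a single function with divergent interpolants. We use (4.1) in its place. Let $\mathcal C^\beta$ denote the Hölder–Zygmund space on $\mathbb R^d$, and put $\beta_0:=m-d/p+d/2$, so that $\beta_0>d/2$.

**Corollary 5.3.** *Let $p\ne2$ and $0<\beta<\beta_0$. Let $X_k\in\mathcal X(h_k,\rho)$, $h_k\to0$, have $(\varepsilon,\delta)$-vacancies in a fixed compact subset of $\Omega$, with $\varepsilon,\delta$ fixed. This holds for large $k$ if no $X_k$ is $\eta$-close to a lattice. Then there is a real $f\in\mathcal C^\beta$ with*
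$$
\limsup_{k\to\infty}\ h_k^{d/2-\beta}\,\|f-I_{X_k}f\|_{L_\infty(\Omega)}>0 .
$$
*For $\beta<d/2$, the interpolants of $f$ are therefore unbounded. If $p>2$, the upper limit is finite for every $f\in\mathcal C^\beta$.*

*Proof.* Let $y^k$ be the data of Theorem 4.1, and let $g_k$ be the function $Sy^k$ in the original coordinates. Along a sparse subsequence, put $f:=\sum_kh_k^\beta g_k$. For an integer $l>\beta$, the differences of $f$ of order $l$ and step $v$ are bounded by
$$C\sum_kh_k^\beta\min\{1,|v|/h_k\}^l\le C|v|^\beta.$$
Thus $f\in\mathcal C^\beta$.

Let $f_{<k}$ and $f_{>k}$ be the sums of the earlier and the later terms. With the operator $S$ belonging to $X_k$, put
$$u:=h_k^{-\beta}\big(f_{<k}+S(f_{>k}|_{X_k})\big).$$
The first part of $u$ has rescaled norm $h_k^{-d/2}h_k^{\beta_0-\beta}\|f_{<k}\|_{\mathcal B^p}$. By (3.3), the second part has rescaled norm at most $Ch_k^{-d}(h_{k+1}/h_k)^\beta$. Choosing the subsequence inductively, we can make $u$ admissible in (4.1). Since $h_k^{-\beta}f=y^k+u$ on $X_k$ and $|h_k^{-\beta}f-u|\le C$ everywhere,
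$$
\|f-I_{X_k}f\|_{L_\infty(\Omega)}\ge h_k^\beta\big(ch_k^{-d/2}-C\big).
$$

For the upper bound we follow the band-limited method of [12]. We may assume that $f$ has compact support. Its Littlewood–Paley pieces satisfy $\|f_j\|_{L_2}+\|f_j\|_{L_\infty}\le C2^{-j\beta}$. Put $g:=\sum_{2^j\le1/h}f_j$. Then $\|f-g\|_{L_\infty}\le Ch^\beta$, and since $q<2$, Hölder's inequality gives $\|g\|_{\mathcal B^p}\le Ch^{\beta-\beta_0}$.

The function $g+S((f-g)|_X)$ interpolates $f$. By (3.3), both $g$ and $If$ therefore have rescaled norm $O(h^{\beta-d/2})$. Apply (3.4) to $If-g$. ∎

*Remark 5.1.* These results also apply to the SVM
$$
\min_{f\in\mathcal B^p}\ \sum_{j=1}^N|y_j-f(x_j)|+\lambda\|f\|_{\mathcal B^p},\qquad 0<\lambda\le ch^{m-d/p}.
$$
Adding $S(y-f|_X)$ to $f$ removes the loss, and it raises the penalty by at most $C\lambda h^{d/p-m}$ times that loss. For small $c$, the SVM solution is therefore exactly $s_y$.

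## 6 Examples for Lattices

It remains to show that the exception in Theorem 5.2 is necessary. We adapt the Fourier analysis of cardinal interpolation in [2, 11].

**Theorem 6.1.** *Let $1<p<\infty$, let $\Gamma_0$ be a fixed $1$-separated lattice of full rank, and let $X=(a+h\Gamma_0)\cap\overline\Omega$. For each compact $K\subset\Omega$, we have $\Lambda_p(X,K)\le C_K$ for all $a\in\mathbb R^d$ and all small $h$.*

*Proof.* Rescale and translate so that $X\subset\Gamma_0$. By (3.1), $\hat s_y/\nu$ is bounded and $\Gamma_0^*$-periodic. Define the coefficients $l_\gamma(x)$ by
$$
M_x(\xi):=\frac{\sum_{k\in\Gamma_0^*}\nu(\xi+k)e^{ix\cdot(\xi+k)}}{\sum_{k\in\Gamma_0^*}\nu(\xi+k)}=\sum_{\gamma\in\Gamma_0}l_\gamma(x)e^{i\gamma\cdot\xi}.
$$
Put $b:=m+d(1/2-1/p)_+$. Since $mp>d$, we have $b<mp$. We claim that
$$
\sum_\gamma|l_\gamma(x)|^2(1+|x-\gamma|)^{2b+d}\le C. \tag{6.1}
$$

Because $M_{x+\gamma}=e^{i\gamma\cdot\xi}M_x$, it suffices to bound $M_x$ in the periodic Sobolev space $H^{b+d/2}$ for bounded $x$. Near the Voronoi cell of zero,
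$$M_x=\frac{e^{ix\cdot\xi}+A_x/\nu}{1+A_0/\nu},$$
where $A_x$ is the part of the numerator with $k\ne0$. Each derivative of $A_x$ is bounded there uniformly in $h$, and $A_0\ge0$.

Decompose $1/\nu=(\theta^2h^2+|\xi|^2)^{mp/2}$ smoothly into dyadic pieces at the scales $2^{-j}\ge h$, with one central piece at the scale $h$. The piece at the scale $2^{-j}$ has $H^{b+d/2}$ norm $O(2^{-j(mp-b)})$. Thus $1/\nu$ is locally bounded in this space, uniformly in $h$. The product and composition estimates in Sobolev spaces of order greater than $d/2$ now give (6.1).

Periodizing the Fourier inversion formula, we find that $s_y(x)=\sum_\gamma l_\gamma(x)s_y(\gamma)$. By (6.1), the terms with $\gamma\in X$ contribute at most $C$. For the other terms, (3.3) gives
$$
|s_y(\gamma)|\le\|s_y\|\Big(\int\nu\Big)^{1/p}\le CL^b .
$$
If $x\in LK$, these terms have $|x-\gamma|\ge cL$. By (6.1) and the Cauchy–Schwarz inequality, the sum of the corresponding $|l_\gamma(x)|$ is $O(L^{-b})$. ∎

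**Example 6.1.** Let $\Omega=(-1,1)^d$, $X=h\mathbb Z^d\cap\overline\Omega$ and $K=[-1/2,1/2]^d$. The origin has at least $cN^2$ representations $x_i-x_j+x_k$ by nonzero points of $X$, so it is a vacancy of $X\setminus\{0\}$. For every $p>2$, and in particular for the interpolant (1.1),
$$
\Lambda_p(X,K)\asymp1,\qquad \Lambda_p(X\setminus\{0\},K)\asymp\sqrt N .
$$

**Example 6.2.** Let $\Omega=(0,1)$, let $n$ be a positive integer, and let $X=h(3\mathbb Z+\{0,1\})\cap[0,1]$. The points of $h(3\mathbb Z+2)\cap[1/4,3/4]$ are vacancies. Hence $\Lambda_p(X,\Omega)\asymp\sqrt N$ for each $p>2$. For the same kernel and the same points, $\Lambda_2(X,\Omega)$ is bounded by [6].

**Example 6.3.** The balls in statement 2 of Theorem 5.2 cannot always be replaced by their intersections with $\overline\Omega$. Let $d=1$ and $mp=2$, for instance $p=3/2$ and $n=2$. Take $\Omega=(0,1)$ and $X=h\mathbb Z\cap[0,1]$ with $1/h$ an integer. By (3.1), $(\theta^2+\xi^2)\hat s_y$ is periodic, so $s_y''=\theta^2s_y$ between consecutive data points. The maximum principle gives $\Lambda_p(X,[0,1])=1$.

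## References

[1] T. Andô, Contractive projections in $L_p$ spaces, *Pacific J. Math.* 17 (1966), 391–405.

[2] A. Bejancu, Uniformly bounded Lebesgue constants for scaled cardinal interpolation with Matérn kernels, arXiv:2009.00711.

[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[4] O. F. Brevig, J. Ortega-Cerdà and K. Seip, Idempotent Fourier multipliers acting contractively on $H^p$ spaces, arXiv:2103.16186.

[5] S. De Marchi and R. Schaback, Stability of kernel-based interpolation, *Adv. Comput. Math.* 32 (2010), 155–161.

[6] T. Ehring, M.-P. Vogel and B. Haasdonk, Escaping the native space of Sobolev kernels by interpolation, arXiv:2512.07262.

[7] G. E. Fasshauer, F. J. Hickernell and Q. Ye, Solving support vector machines in reproducing kernel Banach spaces with positive definite functions, *Appl. Comput. Harmon. Anal.* 38 (2015), 115–139; arXiv:1209.1171.

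[8] J. J. F. Fournier, Sharpness in Young's inequality for convolution, *Pacific J. Math.* 72 (1977), 383–397.

[9] T. Hangelbroek, F. J. Narcowich and J. D. Ward, Kernel approximation on manifolds I: bounding the Lebesgue constant, *SIAM J. Math. Anal.* 42 (2010), 1732–1760.

[10] R. Lin, H. Zhang and J. Zhang, On reproducing kernel Banach spaces: generic definitions and unified framework of constructions, arXiv:1901.01002.

[11] W. R. Madych and S. A. Nelson, Polyharmonic cardinal splines, *J. Approx. Theory* 60 (1990), 141–156.

[12] F. J. Narcowich, J. D. Ward and H. Wendland, Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions, *Constr. Approx.* 24 (2006), 175–186.

[13] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

[14] Y. Xu and Q. Ye, Generalized Mercer kernels and reproducing kernel Banach spaces, *Mem. Amer. Math. Soc.* 258 (2019); arXiv:1412.8663.
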